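\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\bF}{\boldsymbol F}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\lo}{\underline b}
\newcommand{\up}{\overline b}
\newcommand{\eps}{\varepsilon}

\title{Beyond the Monte Carlo rate for joint chance constraints on Gaussian random fields, with application to the infinite-dimensional spherical-radial decomposition}
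\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hybrid infinite-dimensional spherical-radial decomposition (hiSRD) of Wang and Stadler evaluates joint chance constraints without truncation bias, but with an error of order $N^{-1/2}$ for $N$ samples. We prove that this exponent can be improved for every Gaussian field of Mat\'ern type, in any spatial dimension and with any smoothness. We construct one equally weighted sample, independent of the constraints, for which hiSRD has root mean squared error $O(N^{-1/2-\delta})$ for arbitrary pointwise bounds. Neither $\delta>0$ nor the constant depends on the bounds, on their number, or on the subspace dimension. With a one-dimensional subspace, the exponent also improves for directional derivatives, and uniformly over the controls of an elliptic optimal control problem. The gain extends to total cost. The probability of $M$ point constraints can be computed to accuracy $\eps$ with $O(M\eps^{-2+\delta})$ operations by a randomized algorithm, and with $M\eps^{-O(1)}$ operations by a deterministic one. All results come from a structure theorem: up to probability $\eps$, every feasible set is a disjoint union of events from one fixed list of length $\eps^{-O(1)}$.
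\end{abstract}

\section{Introduction}

This paper is about how fast one can compute the probability that a Gaussian random field stays between two bounds. Such probabilities appear as joint chance constraints in stochastic optimal control and Gaussian process regression, and as excursion probabilities in spatial statistics.

Let $\xi$ be a centered Gaussian field with continuous paths on $\D=[0,1]^d$. A pair of \emph{bounds} $b=(\lo,\up)$ consists of functions $\lo:\D\to[-\infty,\infty)$ and $\up:\D\to(-\infty,\infty]$. We study
\begin{equation}\label{eq:phi}
\varphi(b):=\P(\xi\in\cC_b),\qquad
\cC_b:=\{w\in C(\D):\lo\le w\le\up\text{ on }\D\}.
\end{equation}
We take $\lo$ bounded above and $\up$ bounded below, since otherwise $\cC_b$ is empty. No regularity is required, so constraints on a finite grid or on any other subset of $\D$ are included. We write $b+f$ when the same function $f$ is added to both bounds. A mean, or a control that acts on the mean, enters in this way.

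Wang and Stadler \cite{WS} extended the spherical-radial decomposition (SRD) to \eqref{eq:phi} without truncating the expansion of $\xi$. Among the limitations of their method, hiSRD, they list its Monte Carlo convergence rate. There is reason to suspect that this rate is unavoidable in infinite dimensions. Even for Lipschitz functionals of Brownian motion, the best worst-case error of randomized quadrature is $N^{-1/2}$ up to logarithmic factors \cite{CDMR}, and the integrand in \eqref{eq:phi} is discontinuous. We show that the rate can nevertheless be improved, under one assumption on the Cameron--Martin space $H$ of $\xi$, that is, the reproducing kernel Hilbert space of its covariance.

\begin{assumption}\label{ass}
For some $s>0$, we have $H=H^{s+d/2}(\D)$ with equivalent norms.
\end{assumption}

This assumption is in force throughout. It requires neither stationarity nor a Markov property.

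\subsection{Approach}

Dividing the space of paths into cells of diameter $\eps$ takes $\exp(\eps^{-c})$ cells for some $c>0$, and so stratification of this kind gains only logarithms. Deciding whether a path is feasible takes far less information, because the path must be resolved finely only where it nearly touches a bound. Each near contact also gives the field a fixed chance of violating that bound. We deduce that a branch-and-bound search decides feasibility from $O(\log(1/\eps))$ bits, except with probability $\eps$.

The bounds determine which questions the search asks, but the questions come from a collection that does not depend on the bounds. Hence there are only $\eps^{-O(1)}$ possible short transcripts for all bounds together. We then either balance a sample on these transcripts or compute their probabilities deterministically. In both cases, Monte Carlo error remains only on an event of polynomially small probability.

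\subsection{Related literature}

Gradient formulas for the finite-dimensional SRD are given in \cite{vAH}. Its variance reduction in PDE-constrained problems is studied in \cite{HSW,WS}. Both papers observe gains from quasi-Monte Carlo sampling in experiments, while their variance results concern the constant in front of $N^{-1/2}$. For discontinuous integrands in a fixed dimension, scrambled nets improve the exponent, but the proved improvement tends to zero as the dimension grows \cite{HW}. Preintegration gives nearly first-order convergence for one smooth, monotone inequality \cite{GKS}. With joint constraints, the preintegrated function still has kinks where the active constraint changes.

For $M$ point constraints, \eqref{eq:phi} is a multivariate normal probability. Methods for large $M$ include separation of variables \cite{Genz}, its Vecchia approximation \cite{CK}, and splitting into a low-dimensional term and a Monte Carlo remainder \cite{AG}. Our randomized algorithm uses a splitting of this last kind, with a different main term. Importance sampling handles high excursions of fields \cite{ABL}, and Rice series apply to smooth processes on an interval \cite{AW}. For the expected supremum of a general Gaussian vector there is a deterministic approximation scheme, whose cost is not polynomial in $1/\eps$ \cite{Meka}. Apart from special structures such as Markov processes on an interval, we know of no earlier improvement of the Monte Carlo exponent for these fields that is uniform in $M$, and of no deterministic algorithm polynomial in $M$ and $1/\eps$.

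Several of our tools are borrowed. The search is a form of optimistic optimization \cite{Munos}. For Brownian motion, \cite{GVM} shows that such a search finds an $\eps$-maximum with $O(\log^2(1/\eps))$ evaluations in expectation. We need a single logarithm, in bits and with an exponential tail, because this quantity is exponentiated when transcripts are counted. Random error envelopes are used in $\eps$-strong simulation \cite{BPR}, and Bernoulli components of continuous variables are used in \cite{AGKW}. Halving a sample with subgaussian signs, and the resulting separation into a balanced part and a Monte Carlo part, come from \cite{BDGL,HSSZ,DM,BJ}. What is new is the structure of the sets $\cC_b$ that makes these tools effective in infinite dimensions.

\subsection{Contributions and limitations}

The results are as follows.
(1) Every set $\cC_b$ is, up to probability $O(n^{-\kappa})$, a disjoint union of members of one list of $n$ events (Theorem~\ref{thm:list}).
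(2) With suitably dependent samples, hiSRD is unbiased and has root mean squared error $O(N^{-1/2-\delta})$, uniformly in the bounds and the subspace dimension (Theorem~\ref{thm:rate}).
(3) For a one-dimensional subspace, a rate of this form holds for directional derivatives and for the largest error over an infinite-dimensional set of controls (Theorems~\ref{thm:der} and~\ref{thm:unif}).
(4) Counting all operations, \eqref{eq:phi} can be computed below the Monte Carlo cost $\eps^{-2}$, and deterministically at polynomial cost (Theorem~\ref{thm:cost}).

There are three limitations.
(1) The exponent $\delta$ given by the proofs is very small. We do not determine its optimal value or claim a speedup at practical sample sizes.
(2) Assumption~\ref{ass} excludes fields that are analytic on an open set. In particular, it excludes the boundary-driven state and the squared exponential kernel in the experiments of \cite{WS}. It covers the variants below.
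(3) The constraints must be pointwise bounds on a Gaussian field.

\subsection{Examples}

\begin{example}[Elliptic control]\label{ex:pde}
Let $d\le3$, and let $\mathcal O\supset\D$ be a bounded open set with smooth boundary. The state solves $-\Delta y=u+f$ in $\mathcal O$ with $y=0$ on $\partial\mathcal O$. The control is $u\in L^2(\mathcal O)$, and $f$ is centered Gaussian with covariance $(-\Delta)^{-\beta}$, $\beta\ge0$. On $\D$ we have $y=Su+\xi$, where $S:L^2(\mathcal O)\to H^2(\D)$ is bounded. The Cameron--Martin space of $y-\E y$ is the domain of $(-\Delta)^{1+\beta/2}$, whose restriction to $\D$ is $H^{2+\beta}(\D)$. Thus Assumption~\ref{ass} holds with $s=2+\beta-d/2$. The control problem with joint state bounds $b$ on $\D$ is
\begin{equation}\label{eq:control}
\min_{u\in U_{\rm ad}}\mathcal J(u)\quad\text{subject to}\quad\varphi(b-Su)\ge p.
\end{equation}
\end{example}

\begin{example}[Gaussian process regression]
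A Mat\'ern prior with smoothness $s$ satisfies Assumption~\ref{ass}. Conditioning on finitely many observations at points $x_i$ with noise variance $\sigma_n^2>0$ adds $\sigma_n^{-2}\sum_iw(x_i)^2$ to $\|w\|_H^2$. This gives an equivalent norm, so the centered posterior satisfies the assumption too.
\end{example}

\subsection{Notation}

As in \cite{WS}, the letters $K$, $N$ and $M$ stand for the subspace dimension, the sample size and the number of constrained points. The standard normal distribution function is $\Phi$, and accuracies satisfy $0<\eps<1/2$. Positive constants $c,C,C_1,\dots$ depend only on $d$, $s$ and the equivalence constants in Assumption~\ref{ass}, unless other dependencies are stated. A variable $X$ is \emph{subgaussian with proxy} $v$ if $\E e^{tX}\le e^{vt^2/2}$ for all $t\in\R$.

\section{A polynomial-size representation of joint chance constraints}

This section proves the structure theorem. We first describe the field scale by scale, then bound the number of near contacts of a feasible path, and finally analyze the search.

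\subsection{Multiscale description of the field}

A \emph{cube} is a closed dyadic subcube $Q$ of $\D$. If its level is $\ell\ge0$, its side length is $h_Q=2^{-\ell}$. Its parent is $Q^-$. A \emph{tree} is a finite set of cubes that contains $\D$ and the parent of each of its other members. Listing which children of each member are present shows that there are at most $2^{2^dn}$ trees with $n$ cubes.

Write $Q'\prec Q$ if $h_{Q'}\le h_Q$ and $Q'\cap Q\ne\varnothing$. For an array of vectors $X_Q$ of a fixed length, define the envelope
\[
X_Q^*:=\sup_{Q'\prec Q}\frac{|X_{Q'}|_\infty}{\theta(Q',Q)},
\qquad \theta(Q',Q):=(h_Q/h_{Q'})^{s/2}.
\]
We index the scalar entries of the array by $i$. A centered jointly Gaussian array has \emph{bounded covariance} if $\operatorname{Var}(\sum_ia_iX_i)\le C_0\sum_ia_i^2$ for all finitely supported $(a_i)$. The envelopes of such an array are bounded on average over every tree, even a tree chosen after seeing the array.

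\begin{lemma}\label{lem:tree}
If $X$ has bounded covariance, there is $C_1$ such that, for each $n\ge1$, with probability at least $1-e^{-n}$,
\[
\sum_{Q\in T}(1+X_Q^*)\le C_1n\qquad\text{for all trees $T$ with at most $n$ cubes.}
\]
\end{lemma}

\begin{proof}
Every smaller tree extends to one with exactly $n$ cubes, so fix such a tree $T$. At most $3^d2^{jd}$ cubes $Q'\prec Q$ lie $j$ levels below $Q$. Therefore
\[
\E X_Q^*\le C\sum_{j\ge0}2^{-js/2}\sqrt{j+1}\le C.
\]
The sum $\sum_{Q\in T}X_Q^*$ is a supremum of variables $\sum_ia_iX_i$, each obtained by choosing one entry and one sign for every $Q\in T$. The coefficients satisfy $\sum_i|a_i|\le n$. They also satisfy $|a_i|\le3^d\sum_j2^{-js/2}$, since a cube meets at most $3^d$ cubes of its own level or of any given coarser level. All these variables thus have variance at most $Cn$. The Borell--TIS inequality gives
\[
\P\Big(\sum_{Q\in T}X_Q^*>Cn+t\Big)\le e^{-ct^2/n}.
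\]
Take $t$ to be a large multiple of $n$ and sum over the trees.
\end{proof}

We use two arrays. For the first, fix an integer $r\ge s+d/2$. Let $P_Q$ be interpolation at the $q=(r+1)^d$ equispaced tensor nodes of $Q$ by polynomials of degree at most $r$ in each variable. Its norm on $C(Q)$ does not depend on $Q$. With the convention $P_{\D^-}=0$, set
\[
W_Q:=h_Q^{-s}\big((\xi-P_{Q^-}\xi)(x)\big)_{x\text{ a node of }Q}\in\R^q.
\]
For the second, fix a smooth function $0\le\psi\le1$ that equals one on $[0,1]^d$ and has support in $(-1,2)^d$. Let $\psi_Q$ be its translate and dilate adapted to $Q$. The two embeddings in Assumption~\ref{ass} give the two parts of the next lemma, which is proved in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:field}
{\rm(a)} The array $W$ has bounded covariance.

{\rm(b)} For some $c_0>0$, the field can be realized as
\begin{equation}\label{eq:bumps}
\xi=\zeta+c_0\sum_Q\gamma_Qh_Q^s\psi_Q,
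\end{equation}
where the $\gamma_Q$ are independent standard normal variables, $\zeta$ is a continuous field independent of them, and the series converges uniformly almost surely.
\end{lemma}

\subsection{Near contacts of feasible paths}

For $A>0$, call $Q$ an \emph{$A$-contact} of the upper bound if $\sup_Q(\xi-\up)\ge-Ah_Q^s$. The parent of an $A$-contact is again an $A$-contact. The next lemma counts the contacts on all levels together. By symmetry, it also holds for lower bounds.

\begin{lemma}\label{lem:contact}
For every $A>0$ there is $c_A>0$ such that, for all $\up$ and $n\ge1$,
\[
\P\big(\xi\le\up\text{ on }\D,\text{ and there are at least $n$ $A$-contacts}\big)\le2e^{-c_An}.
\]
\end{lemma}

\begin{proof}
Use the representation \eqref{eq:bumps}, and enumerate the cubes level by level. For a number $a>0$ chosen below, put
\[
B_Q:=\one\{\gamma_Q>a\},\qquad y_Q:=\gamma_Q-2aB_Q,
\]
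and define
\[
\xi^Q:=\zeta+c_0\sum_{Q'}y_{Q'}h_{Q'}^s\psi_{Q'}
+2ac_0\sum_{Q'\text{ before }Q}B_{Q'}h_{Q'}^s\psi_{Q'}.
\]
The difference $\xi-\xi^Q$ is a sum of nonnegative terms. At a point of $Q$, at most $3^d$ terms per level are nonzero, and they belong to cubes $Q'\prec Q$. Since $2aB_{Q'}\le2|\gamma_{Q'}|$, we obtain
\begin{equation}\label{eq:sandwich}
2ac_0B_Qh_Q^s\le\xi-\xi^Q\le C_2\gamma_Q^*h_Q^s\qquad\text{on }Q.
\end{equation}
The constant $C_2=2c_03^d\sum_{j\ge0}2^{-js/2}$ does not depend on $a$.

Let $C_1$ be the constant of Lemma~\ref{lem:tree} for the array $\gamma$. Put $A':=A+2C_1C_2$, and choose $a>\max\{2C_1,A'/(2c_0)\}$. Call $Q$ \emph{exposed} if
\[
|y_Q|<a\qquad\text{and}\qquad\sup_Q(\xi^Q-\up)\ge-A'h_Q^s.
\]
If there are at least $n$ contacts, the first $n$ form a tree. Outside an event of probability $e^{-n}$, at least $n/2$ of these satisfy $\gamma_Q^*\le2C_1$. For such cubes $|\gamma_Q|<a$, so $y_Q=\gamma_Q$, and the upper bound in \eqref{eq:sandwich} shows that they are exposed. On the other hand, if an exposed cube has $B_Q=1$, the lower bound in \eqref{eq:sandwich} gives $\sup_Q(\xi-\up)>0$. On the event $\{\xi\le\up\}$, every exposed cube therefore has $B_Q=0$.

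Now condition on $\zeta$ and all the $y_Q$. The $B_Q$ are then independent. When $|y_Q|<a$, the two possible values of $\gamma_Q$ are $y_Q$ and $y_Q+2a$, so the conditional probability of $B_Q=1$ is
\[
\frac{\Phi'(y_Q+2a)}{\Phi'(y_Q)+\Phi'(y_Q+2a)}\ge\tfrac12e^{-9a^2/2}=:p_0.
\]
Whether $Q$ is exposed is determined by the variables $B_{Q'}$ with $Q'$ before $Q$. Revealing these variables in order, we find that the first $\lceil n/2\rceil$ exposed cubes exist and all have $B_Q=0$ with probability at most $(1-p_0)^{n/2}$. The probability in the lemma is thus at most $e^{-n}+(1-p_0)^{n/2}$.
\end{proof}

\subsection{Deciding feasibility from few bits}

The \emph{record} of a cube $Q$ consists of the integers
\[
R_Q:=\max\{1,\lceil W_Q^*\rceil\},\qquad
V_Q:=\big(\lfloor h_Q^{-s}\xi(x)\rfloor\big)_{x\text{ a node of }Q}.
\]
Records are almost surely finite and do not depend on the bounds. Let $p_Q$ be the interpolating polynomial with nodal values $h_Q^sV_Q$. On any cube $Q'$ we have
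\[
|P_{Q'}\xi-P_{Q'^-}\xi|=|P_{Q'}(\xi-P_{Q'^-}\xi)|\le Ch_{Q'}^s|W_{Q'}|_\infty.
\]
Sum this along descendants of $Q$ that shrink to a point, using the continuity of $\xi$, and add the rounding error. The result is
\begin{equation}\label{eq:env}
|\xi-p_Q|\le e_Q:=C_3R_Qh_Q^s\qquad\text{on }Q.
\end{equation}
Given bounds $b$, define
\[
m_Q:=\sup_Q\max\{\xi-\up,\lo-\xi\},\qquad
\hat m_Q:=\sup_Q\max\{p_Q-\up,\lo-p_Q\}.
\]
Then $\xi\in\cC_b$ if and only if $m_\D\le0$. The number $\hat m_Q$ is determined by $b$ and the record of $Q$, and
\begin{equation}\label{eq:mhat}
\hat m_Q-e_Q\le m_Q\le\hat m_Q+e_Q.
\end{equation}

The search maintains a subdivision of $\D$ into cubes, starting from $\{\D\}$. It repeats the following steps, with a fixed rule for ties.
\begin{enumerate}
\item Select a cube $Q$ of the subdivision that maximizes $\hat m_Q+e_Q$.
\item If $\hat m_Q+e_Q\le0$, accept and stop. If $\hat m_Q-e_Q>0$, reject and stop.
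\item Otherwise split $Q$, replacing it by its $2^d$ children.
\end{enumerate}
By \eqref{eq:mhat}, the answer is correct whenever the search stops. A cube is \emph{visited} if it belongs to the subdivision at some time. The \emph{weight} of the search is
\[
Z_b:=\sum_{Q\text{ visited}}R_Q,
\]
which is infinite if the search does not stop.

\begin{proposition}\label{prop:tail}
For all bounds $b$ and all $t>0$, we have $\P(Z_b>t)\le Ce^{-ct}$.
\end{proposition}

\begin{proof}
A cube $Q$ that is split satisfies $-e_Q<\hat m_Q\le e_Q$. Because it maximizes $\hat m_Q+e_Q$ over a subdivision of $\D$, \eqref{eq:mhat} gives
\begin{equation}\label{eq:split}
m_\D\le2e_Q,\qquad m_Q\ge-2e_Q.
\end{equation}

Let $C_1$ be the constant of Lemma~\ref{lem:tree} for $W$, and let $n=\lfloor t/(2^{d+1}C_1)\rfloor$. We may assume $n\ge1$. Outside an event of probability $e^{-n}$, every tree with at most $2^{d+1}n$ cubes satisfies
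\[
\sum R_Q\le2^{d+1}C_1n\le t.
\]
Suppose that this holds and that $Z_b>t$. Since $n$ splits visit only $1+2^dn$ cubes, the search makes more than $n$ splits. The first $n$ split cubes form a tree, so at least $n/2$ of them have $R_Q\le2^{d+2}C_1$. With $A:=2^{d+3}C_1C_3$, these cubes satisfy $m_\D\le Ah_Q^s$ and $m_Q\ge-Ah_Q^s$, by \eqref{eq:split}.

Let $\ell<n$ be the finest level among these cubes. Then $\xi$ lies between the widened bounds $\lo-A2^{-\ell s}$ and $\up+A2^{-\ell s}$, and each of the cubes is a $2A$-contact of at least one widened bound. One of the two widened bounds thus has at least $n/4$ such contacts. Apply Lemma~\ref{lem:contact} for each of the $n$ possible values of $\ell$ and each side. This gives $\P(Z_b>t)\le e^{-n}+4ne^{-cn}$, which proves the claim.
\end{proof}

A \emph{transcript} $\pi$ is a tree together with a proposed record for each of its cubes. Let $E_\pi$ be the event that the records of $\xi$ on this tree are the proposed ones. Put $p_{\D^-}=0$. Since $|W_Q|_\infty\le R_Q$, true records satisfy
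\begin{equation}\label{eq:consistent}
|V_Q(x)-h_Q^{-s}p_{Q^-}(x)|\le CR_Q\qquad\text{at each node $x$ of $Q$.}
\end{equation}
For an integer $t\ge1$, let $\Pi_t$ be the set of transcripts that satisfy \eqref{eq:consistent} and $\sum R_Q\le t$. Let $\Pi_t(b)\subset\Pi_t$ consist of those on which the search, run with the proposed records, visits exactly the given tree and accepts.

\begin{theorem}\label{thm:list}
We have $|\Pi_t|\le C^t$. For all bounds $b$, the events $E_\pi$ with $\pi\in\Pi_t(b)$ are disjoint, and their union is $\{\xi\in\cC_b,\ Z_b\le t\}$.

Consequently, there is $\kappa\in(0,1]$ with the following property. For each $n\ge1$ there are events $E_1,\dots,E_n$ such that, for all bounds $b$, the event $\{\xi\in\cC_b\}$ is the disjoint union of some of the $E_k$ and an event of probability at most $Cn^{-\kappa}$.
\end{theorem}

\begin{proof}
There are at most $C^t$ trees with at most $t$ cubes. On each, there are at most $2^t$ choices of positive integers $R_Q$ with sum at most $t$. Given these, choose the $V_Q$ from the root downward. By \eqref{eq:consistent}, each has at most $(CR_Q)^q\le C'^{R_Q}$ possible values. Multiplying the counts proves the first claim. It also shows that $\Pi_t$ can be listed with $C^t$ operations.

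The search is a deterministic function of $b$ and the records it reads. On $E_\pi$, where $\pi\in\Pi_t(b)$, it therefore produces the transcript $\pi$ and accepts. So these events are disjoint and contained in $\{\xi\in\cC_b,\ Z_b\le t\}$. Conversely, on the latter event the search accepts, and its transcript lies in $\Pi_t(b)$.

For the last claim we may assume that $n$ is large. Take the largest $t$ with $C^t\le n$, pad the list with empty events, and apply Proposition~\ref{prop:tail}.
\end{proof}

\section{The hybrid decomposition with balanced samples}

We now use Theorem~\ref{thm:list} to choose the samples in hiSRD. The integrand and the equal weights remain those of \cite{WS}. Only the joint distribution of the samples changes.

\subsection{Definition of the method}

Let $\phi_1,\dots,\phi_K$ be orthonormal in $H$, for instance the leading scaled Karhunen--Lo\`eve modes. Then
\[
\xi=\tau\sum_{k=1}^Kv_k\phi_k+z,
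\]
where the radius $\tau\sim\chi_K$, the uniform direction $\bv\in\mathbb S^{K-1}$ and the remainder $z$ are independent. The method of \cite{WS} samples $Y=(\bv,z)$ and integrates exactly over $\tau$. Its estimator is
\begin{equation}\label{eq:est}
\varphi_N(b):=\frac1N\sum_{i=1}^NG_b(Y_i),\qquad G_b(Y):=\P(\xi\in\cC_b\mid Y).
\end{equation}
We allow $Y$ to be any measurable function of $\xi$. This also includes plain scenario sampling, where $Y=\xi$.

We use the Gram--Schmidt walk \cite[Theorem~1.3]{BDGL}. Given vectors $\boldsymbol w_1,\dots,\boldsymbol w_m$ of Euclidean norm at most one, it produces in polynomial time random signs $\omega_j$ such that
\begin{equation}\label{eq:GS}
\E\exp\Big\langle\boldsymbol t,\sum_j\omega_j\boldsymbol w_j\Big\rangle\le\exp(20|\boldsymbol t|^2)\qquad\text{for all }\boldsymbol t.
\end{equation}

Put $n=\lfloor N^{1/4}\rfloor$, take the events of Theorem~\ref{thm:list}, and define
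\[
\bF(Y):=\big(\P(E_k\mid Y)\big)_{k\le n}\in[0,1]^n.
\]
Start with $N_0$ independent copies of $Y$, where $N^2\le N_0<2N^2$ and $N_0/N$ is a power of two. To halve a sample $Y_1,\dots,Y_{2m}$, apply \eqref{eq:GS} to
\[
\boldsymbol w_j:=\frac1{\sqrt2}\Big(\boldsymbol e_j,\ \frac{\bF(Y_{2j-1})-\bF(Y_{2j})}{\sqrt n}\Big)\in\R^m\times\R^n,
\]
where $\boldsymbol e_j$ is the $j$th unit vector. Keep $Y_{2j-1}$ if $\omega_j=1$, and keep $Y_{2j}$ otherwise. Repeat until $N$ points remain, and put them in random order. We call the result a \emph{balanced sample}, and use it in \eqref{eq:est} from now on. Its construction does not involve $b$, so it can be reused throughout the solution of \eqref{eq:control}.

\subsection{Variance analysis}

Let $A_mG$ be the average of a function $G$ over the sample when $m$ points remain, and put $\Delta_mG:=A_mG-A_{2m}G$.

\begin{lemma}\label{lem:halve}
Every point of a balanced sample has the law of $Y$. Let $G=\langle\ba,\bF\rangle+g$ be bounded, with $\ba\in\R^n$. Conditionally on all earlier steps, $\Delta_mG$ is subgaussian with proxy
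\begin{equation}\label{eq:proxy}
\frac{80}{m}A_{2m}(g^2)+\frac{20n|\ba|^2}{m^2}.
\end{equation}
Moreover,
\begin{equation}\label{eq:mse}
\E|A_NG-\E G(Y)|^2\le C\Big(\frac{\E g(Y)^2}{N}+\frac{n|\ba|^2+\|G\|_\infty^2}{N^2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
We have
\[
\Delta_mG=\frac1{2m}\sum_j\omega_j\big(G(Y_{2j-1})-G(Y_{2j})\big)
=\Big\langle\boldsymbol t,\sum_j\omega_j\boldsymbol w_j\Big\rangle,
\]
where $\boldsymbol t=\big((g(Y_{2j-1})-g(Y_{2j}))_j,\sqrt n\,\ba\big)/(\sqrt2\,m)$. Thus \eqref{eq:GS} gives \eqref{eq:proxy}. In particular, the $\Delta_mG$ are martingale differences. So $\E A_mG=\E G(Y)$ at every stage and for every bounded $G$. After the random reordering, this proves the first claim.

The same identity gives $\E A_{2m}(g^2)=\E g(Y)^2$. Sum the variances of the martingale differences over $m=N,2N,\dots,N_0/2$. Adding the variance of the initial average, which is at most $\|G\|_\infty^2/N^2$, gives \eqref{eq:mse}.
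\end{proof}

\begin{theorem}\label{thm:rate}
There are $\delta>0$ and $C$, independent of $K$ and of the choice of $Y$, such that for all $N$ the estimator \eqref{eq:est} is unbiased and
\[
\sup_b\big(\E|\varphi_N(b)-\varphi(b)|^2\big)^{1/2}\le CN^{-1/2-\delta}.
\]
\end{theorem}

\begin{proof}
Taking conditional expectations in Theorem~\ref{thm:list} gives
\begin{equation}\label{eq:dec}
G_b=\langle\ba_b,\bF\rangle+g_b,\qquad
\ba_b\in\{0,1\}^n,\quad0\le g_b\le1,\quad\E g_b(Y)^2\le Cn^{-\kappa}.
\end{equation}
By Lemma~\ref{lem:halve}, the estimator is unbiased with mean squared error at most $C(N^{-1-\kappa/4}+N^{-3/2})$. Take $\delta=\kappa/8$.
\end{proof}

\begin{remark}[Smoothness alone is not enough]
Theorem~\ref{thm:rate} fails for $Y=\xi$ if one assumes only $H\subset H^{s+d/2}(\D)$, even for all $s$. Take $\xi=\sum_jc_j\gamma_j\chi_j$, where the $\gamma_j$ are independent standard normals, the $\chi_j$ are smooth bumps with disjoint supports and $\chi_j(x_j)=1$, and the $c_j>0$ decay as fast as desired.

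Given any $N$ random scenarios $\xi_i$, set $\sigma_{ij}=2\cdot\one\{\xi_i(x_j)\le0\}-1$ for $j\le2N$. The matrix $\Gamma_{jk}=N^{-1}\sum_i\sigma_{ij}\sigma_{ik}$ has unit diagonal and rank at most $N$. Hence $\sum_{j,k}\Gamma_{jk}^2\ge4N$, and $\E\Gamma_{jk}^2\ge1/(2N)$ for some $j\ne k$. Now $\Gamma_{jk}$ is four times the estimation error for the event $\{\xi(x_j)\le0,\ \xi(x_k)\le0\}$, minus twice the error for each of the two single constraints. One of these three errors therefore has root mean square at least $1/(8\sqrt{2N})$.
\end{remark}

\subsection{Differentiability of probability functions}

For the rest of this section, let $K=1$ and let $\phi_1>0$ on $\D$. A normalized constant is always an admissible choice. We take $Y=z$, which amounts to using both rays $v=\pm1$. Constants may now depend on $\phi_1$. The integrand is
\begin{equation}\label{eq:line}
G_b(z)=\big(\Phi(\rho^+)-\Phi(\rho^-)\big)_+,\qquad
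\rho^+=\inf_\D\frac{\up-z}{\phi_1},\quad
\rho^-=\sup_\D\frac{\lo-z}{\phi_1}.
\end{equation}
In particular,
\begin{equation}\label{eq:lip}
\|G_{b+f}-G_{b+f'}\|_\infty\le C\|f-f'\|_\infty.
\end{equation}
The next theorem allows infinitely many constraints and needs no constraint qualification.

\begin{theorem}\label{thm:der}
Let $\lambda\in(0,1)$. For all bounds $b$ and all $f\in C^\lambda(\D)$, the derivative $\varphi'(b;f)$ of $t\mapsto\varphi(b+tf)$ at $t=0$ exists. The corresponding derivative $\varphi_N'(b;f)$ exists almost surely and is an unbiased estimator of it. With $C$ and $\delta>0$ depending also on $\lambda$,
\[
\big(\E|\varphi_N'(b;f)-\varphi'(b;f)|^2\big)^{1/2}\le C\|f\|_{C^\lambda}N^{-1/2-\delta}.
\]
\end{theorem}

\begin{proof}
We may assume that $\lambda<s$ and $\|f\|_{C^\lambda}=1$. By the Sobolev embedding, $\tilde f:=f/\phi_1$ satisfies $\|\tilde f\|_{C^\lambda}\le C_4$. Write $G(t):=G_{b+tf}(z)$.

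We first show that near ties between distant constraints are rare. Let $\rho_Q^\pm$ be defined as in \eqref{eq:line} with $Q$ in place of $\D$, and put $t_\ell:=2^{-\ell(2d+s+1)}$. Let $\Omega_\ell$ be the event that, for any two disjoint cubes $Q,Q'$ of level $\ell$, each finite number among $\rho_Q^\pm$ differs from each finite number among $\rho_{Q'}^\pm$ by more than $2C_4t_\ell$.

These differences do not change if $z$ is replaced by $\xi$. After this replacement, fix all variables in \eqref{eq:bumps} except $\gamma_Q$. The finite numbers among $\rho_Q^\pm$ then decrease in $\gamma_Q$ at a rate of at least $c2^{-\ell s}$, while $\rho_{Q'}^\pm$ stay constant. Since $\gamma_Q$ has a bounded density,
\[
\P(\Omega_\ell^c)\le C2^{2d\ell}2^{\ell s}t_\ell=C2^{-\ell}.
\]

Now suppose that $\Omega_\ell$ holds. Choose cubes $Q,Q'$ of level $\ell$ with $\rho^+=\rho_Q^+$ and $\rho^-=\rho_{Q'}^-$, and let $x,x'$ be their centers. For $|t|\le t_\ell$, only cubes that meet $Q$ affect the perturbed infimum, and only cubes that meet $Q'$ affect the perturbed supremum. An infinite value of $\rho^\pm$ is not affected at all. Therefore
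\[
G(t)=\big(\Phi(\rho^++t\tilde f(x))-\Phi(\rho^-+t\tilde f(x'))\big)_++O(|t|2^{-\lambda\ell}).
\]
If $Q$ and $Q'$ are disjoint, the difference inside the positive part has constant sign for $|t|\le t_\ell$, by the definition of $\Omega_\ell$. If they meet, we may replace $x'$ by $x$ within the same error, and the sign is again constant. In both cases Taylor's formula gives a number $c_\ell$ with
\[
G(t)=G(0)+c_\ell t+O(|t|2^{-\lambda\ell}),\qquad|t|\le t_\ell.
\]

By the Borel--Cantelli lemma, almost surely $\Omega_\ell$ holds for all large $\ell$, and then $G'(0)$ exists. The difference quotients are bounded by \eqref{eq:lip}. Dominated convergence thus gives $\varphi'(b;f)=\E G'(0)$. Since each sample point has the law of $z$, existence and unbiasedness follow. We also obtain
\[
\E\Big|G'(0)-\frac{G(t_\ell)-G(0)}{t_\ell}\Big|^2\le C(2^{-2\lambda\ell}+2^{-\ell})\le C2^{-\lambda\ell}.
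\]
Applying \eqref{eq:dec} to $b$ and $b+t_\ell f$, we can write $G'(0)=\langle\ba,\bF\rangle+g$ with
\[
|\ba|^2\le nt_\ell^{-2},\qquad\E g^2\le C(2^{-\lambda\ell}+n^{-\kappa}t_\ell^{-2}).
\]
Take the largest $\ell\ge0$ with $t_\ell\ge n^{-\kappa/4}$. Then $\E g^2\le CN^{-c}$ and $n|\ba|^2\le N^{5/8}$, so \eqref{eq:mse} gives the error bound.
\end{proof}

\subsection{Uniform error and optimal control}

An optimizer chooses the control after seeing the sample. For \eqref{eq:control} we therefore need the supremum over controls inside the expectation.

\begin{theorem}\label{thm:unif}
Let $\cF\subset C(\D)$ and $\nu\in(0,2)$. Suppose that, for each $\eta\in(0,1]$, the set $\cF$ has an $\eta$-net in the supremum norm with at most $\exp(C_\cF\eta^{-\nu})$ elements. Then there are $C$ and $\delta>0$, depending also on $C_\cF$ and $\nu$, such that for all bounds $b$,
\[
\E\sup_{f\in\cF}|\varphi_N(b+f)-\varphi(b+f)|\le CN^{-1/2-\delta}.
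\]
\end{theorem}

\begin{proof}
Apply \eqref{eq:proxy} with $\ba=0$ to every halving, and Hoeffding's lemma to the initial sample. For every bounded $G$ and every stage $m$, this shows that
\begin{equation}\label{eq:crude}
A_mG-\E G(Y)\text{ is subgaussian with proxy }C\|G\|_\infty^2/m.
\end{equation}
By \eqref{eq:lip}, the error process indexed by $f$ thus has continuous paths and subgaussian increments with proxy $C\|f-f'\|_\infty^2/N$. Let $\cF_\eta$ be an $\eta$-net as in the hypothesis. Dudley's chaining bound shows that the expected largest error on $\cF$ exceeds that on $\cF_\eta$ by at most
\begin{equation}\label{eq:chain}
CN^{-1/2}\int_0^\eta t^{-\nu/2}\,dt\le CN^{-1/2}\eta^{1-\nu/2}.
\end{equation}

Put $L:=\eta^{-\nu}$, so that $\log(2|\cF_\eta|)\le CL$. Use the decomposition \eqref{eq:dec}, and apply \eqref{eq:crude} to the functions $g_{b+f}^2$. The maximal inequality for subgaussian variables gives
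\[
\E\max_{f\in\cF_\eta}A_{2m}(g_{b+f}^2)\le Cv,\qquad v:=n^{-\kappa}+\sqrt{L/N}.
\]
Next apply the maximal inequality conditionally, with the proxy \eqref{eq:proxy}, and then Jensen's inequality. This yields
\[
\E\max_{f\in\cF_\eta}|\Delta_mG_{b+f}|\le C\sqrt L\Big(\sqrt{\frac vm}+\frac nm\Big).
\]
The initial average contributes at most $C\sqrt L/N$. Summing over $m=N,2N,\dots$, we bound the expected largest error on $\cF_\eta$ by
\[
C\sqrt{Lv/N}+C\sqrt L\,n/N.
\]
Choose $\eta=N^{-\kappa/16}$. Then $L\le N^{\kappa/8}$ and $v\le CN^{-\kappa/4}$, so this bound is at most $CN^{-1/2-\kappa/16}$. Together with \eqref{eq:chain}, it proves the theorem with $\delta=\kappa(1-\nu/2)/16$.
\end{proof}

\begin{corollary}
In Example~\ref{ex:pde}, let $U_{\rm ad}$ be bounded in $L^2(\mathcal O)$. Then, with constants depending on the problem data,
\[
\mathcal E_N:=\sup_{u\in U_{\rm ad}}|\varphi_N(b-Su)-\varphi(b-Su)|
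\quad\text{satisfies}\quad\E\mathcal E_N\le CN^{-1/2-\delta}.
\]
Suppose also that $U_{\rm ad}$ is convex, that $\mathcal J$ is convex and bounded on it, and that $\varphi(b-Su_0)>p>0$ for some $u_0\in U_{\rm ad}$. Then replacing $\varphi$ by $\varphi_N$ in \eqref{eq:control} changes the optimal value by $O(N^{-1/2-\delta})$ in probability. Every control feasible for the sampled problem satisfies $\varphi(b-Su)\ge p-\mathcal E_N$.
\end{corollary}

\begin{proof}
For $d\le3$, a bounded subset of $H^2(\D)$ has $\eta$-nets in $C(\D)$ of size $\exp(C\eta^{-d/2})$ \cite{BS}. So Theorem~\ref{thm:unif} applies with $\nu=d/2$.

Let $v(p)$ be the optimal value of \eqref{eq:control}. Gaussian measures are log-concave, so $u\mapsto\varphi(b-Su)$ is log-concave and $v$ is a convex function of $\log p$. It is finite near the given $p$, hence Lipschitz there. For small $\mathcal E_N$, the sampled optimal value lies between $v(p-\mathcal E_N)$ and $v(p+\mathcal E_N)$. The last claim follows from the definition of $\mathcal E_N$.
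\end{proof}

\section{Computational complexity}

A balanced sample is selected from about $N^2$ draws, so it does not by itself lower the cost of a single probability. This section counts all operations, including preprocessing. We assign unit cost to real arithmetic, comparisons, rounding and elementary functions, to evaluating the covariance kernel or a bound, and to drawing a standard normal variable. The algorithms may depend on the constants in Assumption~\ref{ass}.

We need Gaussian probabilities in dimensions of order $\log(1/\eps)$. The next lemma supplies them; its proof is in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:box}
For every $\eta>0$ there is $C_\eta$ with the following property. Given the possibly singular covariance matrix of a centered Gaussian vector in $\R^m$, and a product of intervals, their probability can be computed deterministically to accuracy $\eps$ with at most $C_\eta^m\eps^{-\eta}$ operations.
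\end{lemma}

The events $E_\pi$ involve infinitely many variables through the envelopes. These are handled by inclusion--exclusion.

\begin{lemma}\label{lem:leaf}
For $\pi\in\Pi_t$, the probability $\P(E_\pi)$ can be computed deterministically to accuracy $\eps$ with at most $C^t\eps^{-1}$ operations.
\end{lemma}

\begin{proof}
Let $T$ be the tree of $\pi$, so that $|T|\le t$. Let $B$ be the event that the vectors $V_Q$, $Q\in T$, take their proposed values. It restricts at most $qt$ point values of $\xi$ to intervals. For each proposed value $k$ of $R_Q$, write
\[
\one\{R_Q=k\}=\one\{W_Q^*\le k\}-\one\{W_Q^*\le k-1\},
\]
omitting the second term if $k=1$. Then $\P(E_\pi)$ is a signed sum of at most $2^t$ terms
\begin{equation}\label{eq:term}
\P\big(B,\ W_Q^*\le k_Q\text{ for all }Q\in T\big)
=\P\big(B,\ |W_i|\le\vartheta_i\text{ for all }i\big),
\end{equation}
with integers $k_Q\ge1$. For an entry $i$ of $W_{Q'}$, the threshold is
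\[
\vartheta_i=\min\{k_Q\theta(Q',Q):Q\in T,\ Q'\prec Q\}\ge1.
\]
For every $\beta>0$ we have
\[
\sum_ie^{-\beta\vartheta_i^2}\le tq3^d\sum_{j\ge0}2^{jd}e^{-\beta2^{js}}=:C_\beta t.
\]
For a finite set $I$ of indices, put $\vartheta(I):=\sum_{i\in I}\vartheta_i^2$. It follows that, for every $\Gamma\ge1$,
\begin{equation}\label{eq:gen}
\sum_I\Gamma^{|I|}e^{-\beta\vartheta(I)}
=\prod_i\big(1+\Gamma e^{-\beta\vartheta_i^2}\big)\le e^{\Gamma C_\beta t}.
\end{equation}

Since $W$ has bounded covariance, there is $\beta_0>0$ with $\E\exp(2\beta_0\sum_{i\in I}W_i^2)\le2^{|I|}$ for all finite $I$. Markov's inequality gives
\[
p_I:=\P\big(B,\ |W_i|>\vartheta_i\text{ for all }i\in I\big)\le2^{|I|}e^{-2\beta_0\vartheta(I)}.
\]
By \eqref{eq:gen}, the inclusion--exclusion series $\sum_I(-1)^{|I|}p_I$ for \eqref{eq:term} converges absolutely. Its terms with $\vartheta(I)>\Lambda$ contribute at most $e^{-\beta_0\Lambda+Ct}$. This is at most $2^{-t-1}\eps$ for a suitable $\Lambda=C(t+\log(1/\eps))$.

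It remains to compute the terms with $\vartheta(I)\le\Lambda$. Only polynomially many indices, in terms of $\Lambda$, have $\vartheta_i^2\le\Lambda$, so these sets $I$ can be listed at polynomial cost per set. By \eqref{eq:gen}, there are at most $e^{C\Lambda}$ of them. Each $p_I$ is a sum of $2^{|I|}\le2^\Lambda$ probabilities of products of intervals, in dimension at most $qt+|I|$. It thus suffices to compute each of these to accuracy $e^{-C\Lambda}$. By Lemma~\ref{lem:box} and \eqref{eq:gen} with $\beta=\eta$, the total cost is at most
\[
C_\eta^te^{C\eta\Lambda}\sum_{\vartheta(I)\le\Lambda}(2C_\eta)^{|I|}
\le(C_\eta')^te^{(C+1)\eta\Lambda},
\]
where $C$ does not depend on $\eta$. A small fixed $\eta$ gives the claim.
\end{proof}

\begin{theorem}\label{thm:cost}
There are constants $C$, $\mu$ and $\delta>0$ such that the following holds for arbitrary bounds imposed at $M\ge1$ arbitrary points of $\D$.
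\begin{enumerate}
\item[\rm(a)] A deterministic algorithm computes $\varphi(b)$ with error at most $\eps$ using at most $CM\eps^{-\mu}$ operations.
\item[\rm(b)] A randomized algorithm computes $\varphi(b)$ with root mean squared error at most $\eps$ using at most $CM\eps^{-2+\delta}$ operations.
\end{enumerate}
Both statements also hold, with $M$ replaced by one, for constraints on all of $\D$ if each bound is either infinite everywhere or belongs to the H\"older space $C^s(\D)$. The constants then depend also on the H\"older norms.
\end{theorem}

\begin{proof}
It suffices to reach an error of $C\eps$. Consider $M$ point constraints first, so that each $\hat m_Q$ costs $O(M)$ operations. By Theorem~\ref{thm:list} and Proposition~\ref{prop:tail},
\begin{equation}\label{eq:hybrid}
\varphi(b)=\sum_{\pi\in\Pi_t(b)}\P(E_\pi)+r_t,\qquad
r_t:=\P(\xi\in\cC_b,\ Z_b>t)\le Ce^{-ct}.
\end{equation}
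List $\Pi_t$, find $\Pi_t(b)$ by running the search on each transcript, and apply Lemma~\ref{lem:leaf} with accuracy $\eps/|\Pi_t|$. This computes the sum in \eqref{eq:hybrid} to accuracy $\eps$ with at most $MC_5^t\eps^{-1}$ operations, where $C_5>1$. Taking $t$ to be a large multiple of $\log(1/\eps)$ proves (a).

For (b), take $t=\lceil\log(1/\eps)/(2\log C_5)\rceil$. The sum then costs $O(M\eps^{-3/2})$ operations, and $r_t\le C\eps^{\delta_0}$ for some $\delta_0\in(0,1]$. We estimate $r_t$ by simulating the search.

Choose an integer $t'\ge t$ of order $\log(1/\eps)$ with $\P(Z_b>t')\le\eps$. Abort a simulated search as soon as its weight exceeds $t'$. It then visits $O(t')$ cubes, all of level at most $t'$. When computing $R_Q$, use only the cubes $Q'\prec Q$ with $\theta(Q',Q)^2\le C_6t'$. This changes $R_Q$ only if an omitted cube has $|W_{Q'}|_\infty>\theta(Q',Q)$. The probability that this happens for some $Q$ of level at most $t'$ is bounded by
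\[
C2^{dt'}\sum_{j:\,2^{js}>C_6t'}2^{jd}e^{-c2^{js}}\le\eps,
\]
provided that $C_6$ is large.

One simulation needs $O((t')^{1+d/s})$ point values of $\xi$. Draw them one after another from their Gaussian conditional distributions. The simulation then costs $M(t')^{O(1)}$ operations. Let $X$ be the indicator that it accepts with weight in $(t,t']$. We have
\[
|\E X-r_t|\le2\eps,\qquad\operatorname{Var}X\le\E X\le C\eps^{\delta_0}.
\]
An average of $\lceil\eps^{-2+\delta_0}\rceil$ independent copies of $X$ thus estimates $r_t$ with root mean squared error at most $C\eps$. This proves (b) with $\delta=\delta_0/2$.

For bounds in $C^s(\D)$, replace each finite bound by its interpolant on $Q$ in the definition of $\hat m_Q$. The error is $O(h_Q^s)$, so \eqref{eq:mhat} remains true with a larger $C_3$. The number $\hat m_Q$ is still determined by $b$ and the record of $Q$. Proposition~\ref{prop:tail} and Theorem~\ref{thm:list} use no other property of it. Each comparison made by the search now involves maxima of polynomials of fixed degree over cubes. This is a semialgebraic condition of fixed format in the coefficients, so by the Tarski--Seidenberg theorem it is decided with $O(1)$ operations. The preceding argument therefore applies without the factor $M$.
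\end{proof}

\section{Conclusions}

For Gaussian fields of Mat\'ern type, the Monte Carlo exponent is not a barrier to evaluating joint chance constraints, even with infinitely many random variables and infinitely many inequalities. The local randomness of the field makes it exponentially unlikely that a feasible path has many near contacts with the bounds. This gives one approximate representation of polynomial size for all feasible sets. From it we obtained better convergence exponents for hiSRD, its derivatives and sampled control problems, a total cost below $\eps^{-2}$, and a deterministic algorithm of polynomial cost. The optimal exponents remain open, as do the case of analytic kernels and the construction of lists short enough for practical use.

\appendix

\section{Proof of Lemma~\ref{lem:field}}\label{app:A}

Both parts are standard multilevel estimates. Put $\sigma=s+d/2$. For a finite linear combination $L$ of point evaluations, we use the identity
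\begin{equation}\label{eq:dual}
\operatorname{Var}L(\xi)=\sup_{\|w\|_H\le1}L(w)^2.
\end{equation}

(a) Define $W_Q(w)$ as $W_Q$, with $w$ in place of $\xi$. By \eqref{eq:dual} and the Cauchy--Schwarz inequality, it suffices to prove
\[
\sum_Q|W_Q(w)|^2\le C\|w\|_{H^\sigma(\D)}^2.
\]
The term $Q=\D$ is bounded by the Sobolev embedding. For the other cubes, polynomial reproduction gives
\begin{equation}\label{eq:twobounds}
|W_Q(w)|\le Ch_Q^{-s}\min\Big\{\sup_{Q^-}|w|,\ h_Q^{r+1}\sup_{Q^-}|\nabla^{r+1}w|\Big\}.
\end{equation}

Extend $w$ to $\R^d$ and take a Littlewood--Paley decomposition $w=\sum_{j\ge0}w_j$. The numbers $\alpha_j:=2^{j\sigma}\|w_j\|_{L^2}$ satisfy $\sum_j\alpha_j^2\le C\|w\|_{H^\sigma(\D)}^2$. If $v$ has Fourier support in the ball of radius $2^{k+1}$, the Sobolev embedding on each cube and Bernstein's inequality give
\[
\sum_{Q\text{ of level }k}\sup_Q|v|^2\le C2^{kd}\|v\|_{L^2}^2.
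\]
Fix a level $\ell\ge1$. For $j\ge\ell$, use the first bound in \eqref{eq:twobounds} and this inequality with $v=w_j$, $k=j$. For $j<\ell$, use the second bound and this inequality with $v=\nabla^{r+1}w_j$, $k=\ell$. We obtain
\[
\Big(\sum_{Q\text{ of level }\ell}|W_Q(w)|^2\Big)^{1/2}
\le C\sum_{j\ge\ell}2^{-s(j-\ell)}\alpha_j+C\sum_{j<\ell}2^{-(r+1-\sigma)(\ell-j)}\alpha_j.
\]
Both exponents $s$ and $r+1-\sigma$ are positive. Young's convolution inequality finishes the proof.

(b) For finitely supported coefficients $(a_Q)$, let $\ba_\ell$ collect those of level $\ell$, and put
\[
v_\ell:=\sum_{Q\text{ of level }\ell}a_Qh_Q^s\psi_Q.
\]
Bounded overlap gives $\|v_\ell\|_{H^k(\R^d)}\le C_k2^{\ell(k-\sigma)}|\ba_\ell|$ for integers $k\ge0$, and interpolation extends this to real $k\ge0$. For $j\le\ell$ it follows that
\[
|\langle v_\ell,v_j\rangle_{H^\sigma(\R^d)}|
\le\|v_\ell\|_{L^2}\|v_j\|_{H^{2\sigma}}
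\le C2^{-\sigma(\ell-j)}|\ba_\ell||\ba_j|.
\]
Summing and restricting to $\D$ gives $\|\sum_Qa_Qh_Q^s\psi_Q\|_H^2\le c_0^{-2}\sum_Qa_Q^2$ for some $c_0>0$.

The series in \eqref{eq:bumps} converges uniformly, because almost surely the largest $|\gamma_Q|$ on level $\ell$ is $O(\sqrt{\ell+1})$. By the last estimate and \eqref{eq:dual}, subtracting its covariance kernel from that of $\xi$ leaves a positive semidefinite kernel. Let $\zeta$ be an independent centered Gaussian field with this kernel. For $0<\lambda<\min\{s,1\}$, the Sobolev embedding gives
\[
\E|\zeta(x)-\zeta(y)|^2\le\E|\xi(x)-\xi(y)|^2\le C|x-y|^{2\lambda}.
\]
So $\zeta$ has a continuous version, and the right side of \eqref{eq:bumps} has the law of $\xi$. \qed

\section{Proof of Lemma~\ref{lem:box}}\label{app:B}

Coordinates with zero variance can be checked directly. After factoring the covariance matrix, we must compute the standard Gaussian measure of a polyhedron in $\R^m$ defined by at most $2m$ inequalities. Put $\Lambda:=m+\log(1/\eps)$. In this proof, $C$ denotes absolute constants.

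A ball of radius $C\sqrt\Lambda$ about the origin has Gaussian measure at least $1-\eps/2$. Cover it by the unit lattice cubes that meet it. These lie in a ball of radius $\varrho\le C\sqrt\Lambda$. For every $\beta>0$, their number is at most
\[
e^{\beta\varrho^2}\Big(\sum_{j\in\mathbb Z}e^{-\beta j^2}\Big)^m\le C_\beta^me^{C\beta\Lambda}.
\]
Taking $\beta=1$ shows that their total volume is at most $e^{C\Lambda}$. Replace $e^{-|x|^2/2}$ on these cubes by its Taylor polynomial of degree $2k$. The pointwise error is at most $(\varrho^2/2)^{k+1}/(k+1)!$. For a suitable $k\le C\Lambda$, the integral therefore changes by at most $\eps/2$. The number of monomials of degree at most $2k$ is bounded by
\[
e^{2\beta k}(1-e^{-\beta})^{-m}\le C_\beta^me^{C\beta\Lambda}.
\]

The intersection of the polyhedron with one cube is a polytope defined by at most $4m$ inequalities. It has at most $16^m$ faces. These faces and their incidences can be found with $C^m$ operations, by first computing the vertices from all subsets of $m$ inequalities. We integrate the monomials exactly by Lasserre's recursion \cite{Las}. If $\Gamma$ is a face of dimension $j\ge1$ and $x_0$ is one of its vertices, the divergence theorem on $\Gamma$ for the field $(x-x_0)x^\alpha$ gives
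\[
(j+|\alpha|)\int_\Gamma x^\alpha
=\sum_{\Gamma'\text{ a facet of }\Gamma}\operatorname{dist}(x_0,\operatorname{aff}\Gamma')\int_{\Gamma'}x^\alpha
+\int_\Gamma\langle x_0,\nabla x^\alpha\rangle.
\]
Here integration over a vertex means evaluation. Each integral on the right has lower dimension or lower degree. All the integrals can thus be tabulated with $C^m$ operations per monomial.

The total cost is at most $C_\beta^me^{C\beta\Lambda}$, where polynomial factors in $\Lambda$ have been absorbed. Choosing $\beta$ with $C\beta\le\eta$ proves the lemma. \qed

\end{document}
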